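# The Price of Passage: Sharp Thresholds for Exact Block Challenges in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A checkpoint that survives the exact refit of every small group of neurons need not be a global optimum. Yeganegi, Eamaz and Soltanalian convert passage of such challenges into a global-gap bound under a separate coverage premise. We determine when that premise can be dropped for two-layer ReLU networks with squared loss on $n$ inputs in $\mathbb R^{d+1}$. On every data set, optimality against all $k$-neuron refits implies global optimality once the width exceeds $C_d\,n^d/k^{d-1}$. On Gaussian inputs this order is necessary for all $\log^2n\le k\le c_dn$. For smaller $k\ge2$ the bounds agree up to a polylogarithmic factor. In high dimension we prove a second threshold, with universal constants: up to width $2^{d-1}$, a challenge must release order $n$ parameters, which is also enough to interpolate the data from scratch. Even when a single neuron generates the labels, very wide networks have attracting local minima that pass large exact refits and keep three quarters of the loss of the zero predictor.

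## At a Glance: When Exact Passage Certifies Globality

A challenge replaces $k$ neurons and refits $r$ further output weights, so it releases $B=k(d+1)+r$ effective parameters. The width $p$ is large enough to interpolate. Failures hold with high probability on Gaussian inputs.

| Regime | Passage can be non-global | Passage is always global |
|---|---|---|
| Fixed $d$, $r=0$, $\log^2n\le k\le c_dn$ | $p\le c_d\,n^d/k^{d-1}$ | $p\ge C_d\,n^d/k^{d-1}$ |
| Any $d$, $p\le2^{d-1}$ | $B\le n/6000$ | $B\ge13n$ |

## 1. Introduction

An audit that finds a better model proves that a checkpoint is suboptimal. An audit that finds none proves only as much as its challenges were able to detect. In the framework of Yeganegi, Eamaz and Soltanalian (2026), passage therefore acquires global meaning through an additional premise, such as spectral coverage at the checkpoint or proximity to a random initialization.

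Their example showing the need for a premise has two units and challenges only the head. One of the units is dead, so refitting a single neuron beats the limit point. This leaves a natural question:

> *How large must an exact block challenge be before passing it certifies global optimality at every checkpoint, with no coverage premise?*

### 1.1 The strongest block audit

We give the auditor unlimited computation. It may try every set of $k$ neurons and solve each refit globally, with arbitrary weights and activation patterns. Let $W(X,k)$ be the width from which passing this audit implies global optimality for all labels on the inputs $X$. For Gaussian inputs, fixed $d$, and $\log^2n\le k\le c_dn$, we prove

$$
W(X,k)=\Theta_d\!\left(\frac{n^d}{k^{d-1}}\right). \tag{1}
$$

No data set needs a larger order. The law joins two familiar scales. Blocks of linear size need width of order $n$, the scale at which spurious valleys are known to disappear. Small blocks need nearly $n^d$, the order of the number of activation patterns.

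### 1.2 The main theorems and contributions

1. **Completeness without coverage.** Above the width in (1), every non-global checkpoint is beaten. For inputs in general position and $k\ge8$, the best challenge removes at least a fraction $\min\{1,kd/(16n)\}$ of the loss (Theorem 4).
2. **A matching lower bound.** Below that width, up to a constant, there are non-global local minima that pass the exact head refit and every exact $k$-neuron refit (Theorem 11).
3. **A parameter threshold in high dimension.** Up to exponential width, order $n$ released parameters are necessary and sufficient, however they are divided between neurons and output weights (Theorem 12).
4. **Large gaps on simple labels.** With a one-neuron teacher, the undetected gap can be three quarters of the loss of the zero predictor. Gradient flow reaches such checkpoints from an open set (Corollary 13).

### 1.3 Method and organization

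The upper bound partitions weight space into cells on which the features have low rank. A crowded cell then contains neurons that can be freed at no cost. The lower bounds construct many neurons whose Jacobian blocks are $k$-wise independent. A dimension count shows that this local condition controls all nonlocal replacements.

Section 3 fixes the model and Section 4 proves the upper bound. Section 5 reduces the lower bounds to independence, and Section 6 establishes independence on Gaussian inputs. Section 7 derives the thresholds. Two longer arguments are in the appendices.

## 2. Related Work and Positioning

### 2.1 Challenges and exchange neighborhoods

Frozen-context refits, passage and challenge power are taken from Yeganegi et al. (2026). Hazimeh and Mazumder (2020) study a related hierarchy of swap-inescapable minima in sparse regression. Matena and Raffel (2022) use local search over ReLU activation patterns as a training heuristic.

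### 2.2 ReLU landscapes and interpolation

Samples on which every unit is inactive are a known source of bad local minima (Swirszcz et al., 2016), and our residuals use this device. Spurious minima also occur for population losses (Safran and Shamir, 2018) and can persist at every width (Zimmermann et al., 2026). Karhadkar et al. (2024) exclude bad minima from most activation regions through the rank of the full Jacobian. These results concern small perturbations and do not prevent an exact refit from escaping.

Known arguments give the two endpoints of our upper bound. More than $n$ features are linearly dependent, which underlies the absence of spurious valleys (Venturi et al., 2019). Neurons with a common pattern and sign can be merged (Wang et al., 2022), which gives $W(X,k)=O_d(n^d)$. We know of no published trade-off between these endpoints, and of no published lower bound of the form (1).

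### 2.3 Inherited ideas and their new roles

| Source | Inherited idea | Role here |
|---|---|---|
| Chazelle and Friedman (1990) | hyperplane cuttings | exact compression of a block |
| Baum (1988); Bubeck et al. (2020) | four ReLUs fit $d$ samples | quantitative challenge power |
| Blumensath and Davies (2009); Rado (1942) | generic points in unions of subspaces; independent transversals | control of nonlocal refits |
| Kaufman (1968); Mattila (1990) | potentials control projections | detection of gate dependencies |
| Radhakrishnan (1997) | counting in random order | a union bound with no logarithmic loss for large blocks |

The independence question resembles reconstruction from finitely many projections (Matoušek et al., 2008). Here the cost is the number of individual hyperplanes, and they are random.

## 3. The Block-Challenge Hierarchy

Let $n\ge d\ge2$, and let $X$ have rows $x_1,\dots,x_n\in\mathbb R^{d+1}$. For labels $y\in\mathbb R^n$ and a checkpoint $\theta=(a_j,w_j)_{j\le p}$, put

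$$
f_\theta=\sum_{j=1}^pa_j[Xw_j]_+,\qquad J(\theta)=\frac1{2n}\|f_\theta-y\|^2 .
$$

Let $J^\star$ be the infimum of $J$ at width $p$. We call $X$ *Gaussian* if its entries are independent standard normals. It is in *general position* if any $d+1$ or fewer rows are linearly independent, which holds almost surely in the Gaussian case. Logarithms are natural, and $c_d,C_d,n_d$ denote positive constants depending only on $d$.

**Definition 1 (Challenges, completeness and traps).** Let $k\ge1$ and $r\ge0$. A *$(k,r)$-challenge* chooses disjoint index sets $S,R$ with $|S|\le k$ and $|R|\le r$. It replaces $(a_j,w_j)$ for $j\in S$, and $a_j$ for $j\in R$, by arbitrary values. Let $I_{k,r}(\theta)$ be the supremum of the resulting decrease in $J$.

- Level $(k,r)$ is *complete* at width $p$ if $I_{k,r}(\theta)=0$ implies $J(\theta)=J^\star$ for all $y$ and $\theta$.
- $W(X,k)$ is the least $p_0$ such that level $(k,0)$ is complete at every width $p\ge p_0$.
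- A checkpoint is *$(k,r)$-unbeaten* if $I_{k,r}(\theta)=0$, its output weights are optimal for its hidden weights, and it is a local minimizer near which $J$ is smooth.
- A *$(k,r)$-trap* is a $(k,r)$-unbeaten checkpoint with $J(\theta)>J^\star$.

By homogeneity a neuron has $d+1$ effective parameters, so we write $B=k(d+1)+r$. The next two statements are standard. Part (ii) of the lemma is the construction of Bubeck et al. (2020).

**Lemma 2 (Use of spare neurons).** (i) If $J(\theta)>J^\star$, adding a suitable neuron to $f_\theta$ lowers the loss. (ii) In general position, every vector with at most $d$ nonzero entries is the output of four neurons.

*Proof.* If $y-f_\theta$ is orthogonal to every $[Xw]_+$, then $\theta$ is globally optimal. Otherwise a small multiple of some $[Xw]_+$ lowers the loss.

For (ii), let $I$ be the support. Choose $w$ orthogonal to exactly the rows in $I$. Choose $b$ and $u$ so that, on $I$, $Xb$ equals one and $Xu$ equals the target. For small $\epsilon>0$, the vectors $Xw^\pm$ with $w^\pm=w\pm\epsilon b$ have no zero entries and differ in sign exactly on $I$. For small $\eta>0$, the target is

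$$
\eta^{-1}\bigl([X(w^++\eta u)]_+-[Xw^+]_+-[X(w^-+\eta u)]_++[Xw^-]_+\bigr).\qquad\blacksquare
$$

**Corollary 3 (Large challenges).** Let $X$ be in general position. Then $J^\star=0$ for $p\ge4\lceil n/d\rceil$. If $k+r\le p$ and $B\ge13n$, level $(k,r)$ is complete.

*Proof.* Lemma 2(ii) gives the first claim. If $r\ge n$, one of any $k+r$ features is a combination of the others. Transfer its output to them and apply Lemma 2(i). If $r<n$, then $k(d+1)\ge12n$, so $k\ge8n/d\ge4\lceil n/d\rceil$ and the replaced neurons can output any vector. ∎

## 4. When Passage Is Global

A challenge can improve any non-global checkpoint in which it can free a neuron without changing the predictions. To find such a neuron we use the following published result.

**Cutting theorem** (Chazelle and Friedman, 1990; Matoušek, 2002, Section 6.5). *Given at most $n$ hyperplanes in $\mathbb R^d$ and $1<b\le n$, the space can be covered by $O_d(b^d)$ closed, full-dimensional, possibly unbounded simplices, the interior of each meeting at most $n/b$ of the hyperplanes.*

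**Theorem 4 (Completeness without coverage).** For every $X$, every $2\le k\le n$ and every $p\ge C_d\,n^d/k^{d-1}$, level $(k,0)$ is complete. If $X$ is in general position and $k\ge8$, then for all $y$ and $\theta$,

$$
\boxed{I_{k,0}(\theta)\ge\min\Bigl\{1,\frac{kd}{16n}\Bigr\}J(\theta).}\tag{2}
$$

*Proof.* We first find $k$ neurons whose total output can be produced by $\lfloor k/2\rfloor$ neurons.

Suppose $k<4(d+1)$. The hyperplanes $x_i^\perp$ divide weight space into at most $2\sum_{j\le d}\binom{n-1}{j}\le2n^d$ closed convex cones (Cover, 1965). On each cone, $w\mapsto[Xw]_+$ is linear. For large $C_d$ we have $p\ge4kn^d$, so some $k$ neurons share a cone and the sign of their output weights. They merge into one.

Suppose $k\ge4(d+1)$. Rescale each nonzero $w_j$ onto one of the $2(d+1)$ facets of $[-1,1]^{d+1}$. On the affine hull of a facet, $\lambda_i(w)=\langle w,x_i\rangle$ is constant or vanishes on a hyperplane. Apply the cutting theorem to the distinct hyperplanes, with $b=4n/k$.

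On a cell, $[\lambda_i]_+=(\lambda_i+|\lambda_i|)/2$ is affine unless its hyperplane meets the interior. Samples with the same hyperplane have proportional $|\lambda_i|$. The $n$ functions $[\lambda_i]_+$ on the cell therefore span at most $d+1+k/4\le k/2$ dimensions. Since row rank equals column rank, so do the feature vectors of the neurons in that cell. There are $O_d((n/k)^d)$ cells, so for large $C_d$ one of them contains $k$ neurons. Zero weights may be assigned to any cell.

In both cases at least $k/2$ neurons become spare, and Lemma 2(i) gives completeness. If $k\ge8$, they form $\lfloor k/8\rfloor\ge k/16$ groups of four. By Lemma 2(ii), these cancel the $\min\{n,d\lfloor k/8\rfloor\}$ largest residual entries and leave the others unchanged. ∎

The coefficient in (2) involves no eigenvalue, initialization or norm bound. The theorem also covers biases, by fixing one input coordinate at one.

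## 5. Why Exact Refits Can Fail

Theorem 4 uses a short dependency among neurons. We now show that the absence of short dependencies defeats every challenge. Write $D(w)=\operatorname{diag}(\mathbf1\{\langle w,x_i\rangle>0\})$. For weights $w_1,\dots,w_P$, put

$$
D_j=D(w_j),\qquad V_S=\sum_{j\in S}\operatorname{range}(D_jX).
$$

**Definition 5 (Free family).** The weights form a *$K$-free family* if no $Xw_j$ has a zero entry and $\dim V_S=|S|(d+1)$ whenever $|S|\le K$. The family is *silent* on $Z\subseteq[n]$ if $\langle w_j,x_i\rangle<0$ for all $j$ and all $i\in Z$.

**Theorem 6 (Free families give unbeaten checkpoints).** Suppose $X$ has a $K$-free family of $P$ weights that is silent on $Z$. Let $B\le K(d+1)$ and $\ell=k+r$.

(a) For every $\ell\le p\le P$ and every $e$ supported on $Z$, there are labels and a $(k,r)$-unbeaten checkpoint of width $p$ with $y-f_\theta=e$.

(b) For every $n(\ell+1)\le p\le P-n\ell$ and *every* $y$, there is a $(k,r)$-unbeaten checkpoint of width $p$ with $f_\theta=0$ on $Z$.

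In both cases, gradient flow started near the checkpoint converges to a $(k,r)$-unbeaten checkpoint with the same predictions.

### 5.1 Typical coefficients

For $u=(u_j)$ with $u_j\in\mathbb R^{d+1}$, define

$$
h_j=D_jXu_j,\qquad h_S=\sum_{j\in S}h_j,\qquad H_R=\operatorname{span}\{h_j:j\in R\}.
$$

Call $u$ *admissible* if, for each $j$, either $Xu_j$ or $-Xu_j$ has the same strict signs as $Xw_j$. This condition is open, and it is preserved when blocks are multiplied by nonzero scalars. It makes every multiple of $h_j$ the output of a neuron with hidden weight $\pm u_j$ and gates $D_j$.

Let $\mathcal L$ be the finite collection of subspaces $\sum_{l=1}^k\operatorname{range}(D'_lX)$, where the $D'_l$ are arbitrary diagonal zero-one matrices. Each member has dimension at most $k(d+1)$, and the output of any $k$ neurons lies in some member. Also $V_S\in\mathcal L$ for $|S|\le k$, including $V_\emptyset=\{0\}$.

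For $L\in\mathcal L$ and disjoint $S,R$, consider two conditions:

- **(T1)** If $h_S\in L+H_R$, then $V_S\subseteq L+H_R$.
- **(T2)** $\dim(L+H_R)$ equals its maximum over all $u$.

Both hold for almost every value of the blocks indexed by $S\cup R$. For (T1), fix the blocks in $R$. As the blocks in $S$ vary, $h_S$ ranges linearly over $V_S$, so the exceptions lie in a proper subspace. For (T2), the exceptions lie in the zero set of a nonzero polynomial. Call $u$ *typical* if both conditions hold whenever $|S|+|R|\le\ell$.

### 5.2 Rigidity under replacement

**Lemma 7 (Rigidity).** Take $p\ge\ell$ weights from the family and put $V=V_{[p]}$. Let $u$ be admissible and typical, let $z\in H_{[p]}$, and let $e\perp V$. For all large $\Lambda$, some checkpoint with prediction $f=\Lambda h_{[p]}+z$ is $(k,r)$-unbeaten for the labels $y=f+e$. It also has the gradient-flow property of Theorem 6.

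*Proof.* Since $p\ge\ell$, it suffices to treat disjoint $S,R$ with $|S|=k$ and $|R|=r$.

*Step 1: a dichotomy.* We claim that $\dim(V_S+H_R)=B$. Since $k\le K$, we have $\dim V_S=k(d+1)$. If the claim fails, take a minimal $R'\subseteq R$ whose vectors $h_j$ are dependent modulo $V_S$. Each of them lies in $V_S+H_{R'\setminus\{j\}}$, so (T1) gives $V_{S\cup R'}\subseteq V_S+H_{R'}$. The right side has dimension less than $k(d+1)+|R'|$. By freeness, the left side has dimension at least

$$
(d+1)\min\{K,k+|R'|\}\ge k(d+1)+|R'|,
$$

a contradiction.

Now let $L\in\mathcal L$. If $h_S\in L+H_R$, then (T1) gives $V_S+H_R\subseteq L+H_R$. The latter space has dimension at most $B$, so the two coincide. Hence

$$
L\subseteq V\qquad\text{or}\qquad h_S\notin L+H_R. \tag{3}
$$

*Step 2: scaling.* Write $z=\sum_jz_jh_j$. Let neuron $j$ of $\theta$ have gates $D_j$ and output $(\Lambda+z_j)h_j$. There are finitely many triples $(S,R,L)$. By (3), for large $\Lambda$ all factors $\Lambda+z_j$ are nonzero and

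$$
\operatorname{dist}\Bigl(\sum_{j\in S}(\Lambda+z_j)h_j,\ L+H_R\Bigr)>2\|e\|\quad\text{whenever }L\not\subseteq V. \tag{4}
$$

Any challenger predicts $f'=f-\sum_{j\in S}(\Lambda+z_j)h_j+g$, with $g\in L+H_R$ for some $L\in\mathcal L$. If $L\subseteq V$, then $f'-f\in V$ is orthogonal to $e$, so $\|f'-y\|\ge\|e\|$. Otherwise (4) gives $\|f'-y\|\ge\|f'-f\|-\|e\|>\|e\|$. Thus $I_{k,r}(\theta)=0$.

Head refits and small perturbations preserve all gates. Their predictions stay in $V$ and cannot improve on $f$. So $\theta$ is unbeaten.

*Step 3: attraction.* By (T2), the spaces $L+H_R$ vary continuously near $\theta$. Thus (4) persists, and every nearby checkpoint with prediction $f$ is unbeaten.

Near $\theta$ we have $J(\theta')-J(\theta)=\|f_{\theta'}-f\|^2/(2n)$. The Jacobian has range $V$ because no output weight vanishes. Hence $\|\nabla J\|^2\ge\mu\,(J-J(\theta))$ on a ball around $\theta$, for some $\mu>0$. Inside this ball, $J-J(\theta)$ decays exponentially along the flow, and

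$$
\frac{d}{dt}\,2\sqrt{(J-J(\theta))/\mu}\le-\|\nabla J\|.
$$

A trajectory started close enough to $\theta$ therefore has small total length. It converges to a nearby point with prediction $f$. ∎

*Proof of Theorem 6.* For (a), choose any admissible typical $u$ and take $z=0$. Every vector in $V$ vanishes on $Z$, so $e\perp V$.

For (b), Appendix A selects $p$ weights and an admissible typical $u$ with $h_{[p]}=0$ and $H_{[p]}=V$. Apply Lemma 7 with $z$ the orthogonal projection of $y$ onto $V$ and $e=y-z$. ∎

## 6. Free Families on Gaussian Inputs

Write $x=(\xi,t)\in\mathbb R^d\times\mathbb R$ and consider weights $(v,1)$. For a finite set $S\subset\mathbb R^d$, define

$$
U_S(v)=\sum_{v'\in S\setminus\{v\}}\frac1{\|v-v'\|},\qquad m(S)=\sum_{v\in S}\frac1{1+U_S(v)}.
$$

The quantity $m(S)$ is small when $S$ is crowded. It controls both the probability of a dependency on $S$ and the number of sets that are equally crowded.

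**Lemma 8 (Dependencies are unlikely).** Let $S$ consist of $s$ points of the unit ball, and let $X$ be Gaussian. The probability that $\sum_{v\in S}D((v,1))Xu_v=0$ has a solution with every $u_v\ne0$ is at most

$$
\exp\{s(d+1)-n\,m(S)/200\}.
$$

*Proof.* First fix nonzero vectors $u_v$. For one Gaussian sample, put

$$
F(x)=\sum_v\mathbf1\{\langle v,\xi\rangle+t>0\}\,u_v,\qquad \epsilon_v=\frac1{4(1+U_S(v))}.
$$

Call $v$ *isolated* if $|\langle v,\xi\rangle|\le1$ and $|\langle v-v',\xi\rangle|>2\epsilon_v$ for all $v'\ne v$. The first condition fails with probability below $0.32$. The second fails with probability at most $4\epsilon_vU_S(v)/\sqrt{2\pi}<0.4$. So $v$ is isolated with probability at least $1/4$.

Condition on $\xi$. For isolated $v$, the intervals of radius $\epsilon_v$ about $-\langle v,\xi\rangle$ are disjoint. They lie in $[-5/4,5/4]$, where the density of $t$ exceeds $1/6$. On each interval, $F(\xi,\cdot)$ jumps only at the center, by $u_v$, so it is nonzero on at least one half. Therefore

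$$
\mathbb P\{F(x)\ne0\}\ge\sum_v\frac{\epsilon_v}{24}\ge\frac{m(S)}{100}=:\mu .
$$

Since $F$ takes finitely many values, $\langle F(x),x\rangle\ne0$ almost surely on this event.

Now reveal the samples one at a time. Let $\mathcal N_i$ be the solution space of the first $i$ equations. Put $Y_i=\exp(\dim\mathcal N_i)$ if $\mathcal N_i$ contains a solution with all blocks nonzero, and $Y_i=0$ otherwise. If such a solution exists, the next sample excludes it with probability at least $\mu$, and the dimension drops. Hence

$$
\mathbb E[Y_{i+1}\mid x_1,\dots,x_i]\le(1-\mu/2)\,Y_i .
$$

The required probability is at most $\mathbb EY_n\le\exp\{s(d+1)-n\mu/2\}$. ∎

A plain union bound over $S$ would lose a logarithmic factor at every block size. The next lemma, proved in Appendix B, avoids that loss.

**Lemma 9 (Crowded lattice sets are few).** There is $\gamma_d\ge7(d+1)$ with the following property. Let $G=\{1,\dots,N\}^d$ and $s\ge1$. Every $S\subseteq G$ of size $s$ has $m(S)\ge s^{1/d}/7$, and

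$$
\sum_{S\subseteq G,\ |S|=s}\exp\bigl\{-\gamma_d(s^{1-1/d}+\log N)\,m(S)\bigr\}\le1 .
$$

Let $Z_0=\{i:t_i<-1,\ \|\xi_i\|\le10\sqrt d\}$.

**Proposition 10 (Large free families).** Let $X$ be Gaussian. A $K$-free family exists in each of the following cases.

(a) If $n\ge n_d$ and $K\le n$, then with probability at least $1-1/n$ there is one of size at least $c_dn^d/(K^{d-1}+\log^dn)$, silent on $Z_0$.

(b) If $q\ge2$ is an integer and $K(d+1)\le n/(2000\,q\log q)$, then with probability at least $1-\exp\{-n/(800q)\}$ there is one of size $q^{d-1}$, silent on the first sample.

(c) If $K(d+1)\le n/(3000\sqrt{\log n})$, then with probability $1-O(1/n)$ there is one of size $2^{d-1}$, silent on $Z_0$.

*Proof.* A fixed nonzero weight is almost surely orthogonal to no sample. If a family is not $K$-free, the support of a dependency is a set of size at most $K$ for which the event of Lemma 8 occurs.

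(a) Put

$$
A=\gamma_d(K^{1-1/d}+\log n),\qquad N=\Bigl\lfloor\frac n{6000\,dA}\Bigr\rfloor,\qquad\delta=\frac1{10dN}.
$$

For $n\ge n_d$ we have $1\le N\le n$, and $N^d$ has the claimed size. Use the weights $(\delta v,1)$ for $v\in G$. They are silent on $Z_0$ because $\|\delta v\|\le1/(10\sqrt d)$.

We have $m(\delta S)\ge\delta m(S)$ and $n\delta/200\ge3A$. For $|S|=s\le K$, Lemma 9 gives both $Am(S)\ge s(d+1)$ and $Am(S)\ge2\log n$. Lemma 8 therefore bounds the probability of a dependency on $S$ by $n^{-2}\exp\{-Am(S)\}$. By Lemma 9, these bounds sum to at most $K/n^2\le1/n$.

For (b) and (c), take at most $q^d$ points of the unit ball at mutual distances at least $\delta$, where $\delta\le1$. Every subset of size $s$ has $m(S)\ge s/(1+(s-1)/\delta)\ge\delta$. There are at most $q^{dK}$ nonempty subsets of size at most $K$, and $1+\log q\le2.5\log q$. So freeness fails with probability at most

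$$
\exp\{2.5\,K(d+1)\log q-n\delta/200\}. \tag{5}
$$

By comparing volumes, a ball of radius $\rho$ in $\mathbb R^{d'}$ contains $q^{d'}$ points at mutual distances at least $\rho/q$.

(b) Condition on $x_1$ and rotate it onto the positive first axis. Choose $q^{d-1}$ points in the unit ball of $\{0\}\times\mathbb R^{d-1}$, with $\delta=1/q$. Applying (5) to the other $n-1\ge n/2$ samples gives the stated probability. Now subtract a small positive number from the first coordinate of every weight. This silences $x_1$ and changes no other gate.

(c) Choose $2^d$ points in the ball of radius $\rho=1/(2\sqrt{\log n})$, with $\delta=\rho/2$. Then (5) is at most $\exp\{-n/(1600\sqrt{\log n})\}$. A weight fails to be silent on $Z_0$ only if $\langle v,\xi_i\rangle>1$ for some $i$. This has probability at most $n\exp\{-1/(2\rho^2)\}=1/n$. By Markov's inequality, at least half of the weights are silent with probability at least $1-2/n$. ∎

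## 7. The Width Law and the Parameter Law

We now combine Theorem 6 with each of the three constructions.

**Theorem 11 (Width law).** Fix $d\ge2$. Let $n\ge n_d$ and $2\le k\le c_dn$. With probability at least $1-1/n$, Gaussian $X$ satisfies

$$
\boxed{c_d\,\frac{n^d}{k^{d-1}+\log^dn}\ \le\ W(X,k)\ \le\ C_d\,\frac{n^d}{k^{d-1}}.}
$$

On the same event, $(k,0)$-traps exist for suitable labels at every width from $\max\{k,4\lceil n/d\rceil\}$ to the lower bound. The upper bound holds for every $X$.

*Proof.* The upper bound is Theorem 4. Take the family of Proposition 10(a) with $K=k$. If $k/n$ is small enough and $n$ is large, its size $P$ exceeds $4n$.

The family is silent on some sample whenever $Z_0\ne\emptyset$. The proof of Proposition 10(a) has failure probability at most $k/n^2\le1/(2n)$, and $\mathbb P\{Z_0=\emptyset\}\le0.85^n\le1/(2n)$ for large $n$. Outside these events, Theorem 6(a) gives unbeaten checkpoints of positive loss at all widths from $k$ to $P$. They are traps once $p\ge4\lceil n/d\rceil$, by Corollary 3. In particular $W(X,k)>P$. ∎

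The two bounds have the same order when $k\ge(\log n)^{d/(d-1)}$, which proves (1).

**Theorem 12 (Parameter law).** Let $X$ be Gaussian, let $q\ge2$ be an integer, and suppose

$$
\boxed{B=k(d+1)+r\le\frac n{4000\,q\log q}.}
$$

With probability at least $1-\exp\{-n/(800q)\}$, there are labels and a $(k,r)$-trap at every width

$$
\max\{k+r,\,4\lceil n/d\rceil\}\le p\le q^{d-1}.
$$

Taking $q=2$, level $(k,r)$ is incomplete throughout this range when $B\le n/6000$. It is almost surely complete there when $B\ge13n$.

*Proof.* Put $K=\lceil B/(d+1)\rceil$, so that $B\le K(d+1)\le2B$. Apply Proposition 10(b), Theorem 6(a) and Corollary 3. ∎

These two theorems choose the labels after the checkpoint. Theorem 6(b) allows the labels to be fixed first.

**Corollary 13 (A one-neuron teacher).** Let $X$ be Gaussian and $y_i=[-t_i]_+$, so that $J^\star=0$ at every width. Suppose that one of the following holds.

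(a) $n\ge n_d$, $r=0$, $k\le n$, and $n(k+1)\le p\le c_dn^d/(k^{d-1}+\log^dn)$.

(b) $B\le n/(6000\sqrt{\log n})$ and $n(k+r+1)\le p\le2^{d-2}$.

With probability $1-O(1/n)$, gradient flow from a nonempty open set of initializations converges to $(k,r)$-traps satisfying

$$
J(\theta)-J^\star\ge\frac34\cdot\frac{\|y\|^2}{2n}.
$$

*Proof.* Use Proposition 10(a) or (c) with $K=\lceil B/(d+1)\rceil$, halving $c_d$ in the first case. Then $n\ell<p\le P/2$, so Theorem 6(b) applies. It gives $2nJ(\theta)\ge\sum_{i\in Z_0}y_i^2$.

We have $\mathbb E[t^2\mathbf1\{t<-1\}]>0.4$, $\mathbb P\{\|\xi\|\le10\sqrt d\}\ge0.99$ and $\mathbb Ey_i^2=1/2$. The independent variables $y_i^2(\mathbf1\{i\in Z_0\}-3/4)$ thus have mean above $0.02$ and variance at most $3/2$. By Chebyshev's inequality, their sum is positive with probability $1-O(1/n)$. ∎

**Consequence for challenge power.** Yeganegi et al. define the power $\Psi$ at severity $s$ as the least available improvement over checkpoints in a region whose gap is at least $s$. For single $k$-neuron calls, on any region containing a trap, $\Psi=0$ up to the gap of that trap. Under (2), $\Psi\ge\min\{1,kd/(16n)\}\,s$ on every region. In the range of (1), a constant factor in width separates these two behaviors.

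## 8. Discussion and Conclusion

Exact block solvers remove the need for a coverage premise only at the thresholds of Theorems 11 and 12. Below them, no better solver or choice of blocks can help, because the traps already withstand all of them.

The results also show that the arrangement of calls matters. Our traps pass the head refit and all $k$-neuron refits when each call starts from the checkpoint. A policy that adopts only strict improvements from these calls never moves. Yet for $p>n$, releasing the head *together with* one neuron is complete, by the proof of Corollary 3. An audit that seeks a global conclusion should include this joint call.

**Scope.** For $k<(\log n)^{d/(d-1)}$, Theorem 11 leaves a factor of order $\log^dn/k^{d-1}$, which we have not removed. The lower bounds do not cover sequences of equal-loss moves. The objective is unregularized, and the traps use neuron outputs that are large relative to the residual, with no explicit bound on the scale. We do not claim that standard random initialization reaches them.

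## 9. Disclosures

This paper was written by an AI language model. All results are analytic, and no numerical experiments are used.

## Appendix A. Cancellation for Arbitrary Labels

We construct the weights and coefficients required in Theorem 6(b). On the full family, fix an admissible $u^0$ that satisfies (T1) with no restriction on $|S|+|R|$. Until the last step, $h_j$ and $H_R$ refer to $u^0$.

**Pruning.** While deleting some set of at most $\ell$ indices lowers the span of the remaining $h_j$, delete that set. This happens at most $n$ times, so it leaves a set $Q$ with $|Q|\ge P-n\ell\ge p$. Every linear functional that does not vanish on $H_Q$ is then nonzero on at least $\ell+1$ of the vectors indexed by $Q$.

**Selecting exactly $p$ weights.** Choose $\ell+1$ disjoint subsets of $Q$ in turn, each indexing a basis for the span of the vectors not yet chosen. Fix a functional as above. As long as some vector on which it is nonzero remains, the next basis contains one. The union of the bases therefore contains at least $\ell+1$ such vectors.

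This union has at most $n(\ell+1)\le p$ elements. Enlarge it within $Q$ to size $p$ and relabel it $[p]$. Then

$$
H_{[p]\setminus S}=H_Q\qquad\text{for all }|S|\le\ell. \tag{6}
$$

In particular $h_j\in H_{[p]\setminus\{j\}}$ for each $j$. Condition (T1) with $L=\{0\}$ now gives $V=V_{[p]}=H_Q$.

**Typical cancelling coefficients.** Let $\mathcal N=\{u:\sum_{j\le p}D_jXu_j=0\}$. By (6), $V_{[p]\setminus S}=V$ for $|S|\le\ell$. Hence any prescribed values of at most $\ell$ blocks extend to an element of $\mathcal N$. Each condition defining typicality involves at most $\ell$ blocks and fails on a null set. So almost every element of $\mathcal N$ is typical.

Each $h_j$ occurs with a nonzero coefficient in some linear relation. A generic combination of these relations gives $\sum_jc_jh_j=0$ with every $c_j\ne0$. The point $(c_ju^0_j)_j\in\mathcal N$ is admissible, and its vectors span $V$. Both properties are open in $\mathcal N$, so some typical element has them as well. ∎

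## Appendix B. Proof of the Lattice Counting Lemma

Put $\kappa=s^{1-1/d}$. We charge each point of $S$ according to the potential of its predecessors in a random order.

**Potential bounds.** At most $(3\rho)^d$ lattice points lie within distance $\rho\ge1$ of a given lattice point. Its $j$th nearest neighbor is therefore at distance at least $j^{1/d}/3$. For $T\subseteq G$ and $v\in G$,

$$
U_T(v)\le3\sum_{j\le|T|}j^{-1/d}\le6|T|^{1-1/d}. \tag{7}
$$

Hence $m(S)\ge s/(7\kappa)=s^{1/d}/7$, which is the first claim.

Let $|T|\le s$ and $|E|=j$. Symmetry and (7) give

$$
\sum_{v\in E}U_T(v)=\sum_{v'\in T}U_E(v')\le6sj^{1-1/d}.
$$

So the $j$th largest value of $U_T$ on $G$ is at most $6sj^{-1/d}$.

**Few sequences have small cost.** Define

$$
\phi(\omega)=\begin{cases}d\log N,&\omega<1,\\ \sqrt{\kappa/\omega},&\omega\ge1.\end{cases}
$$

Points with $U_T(v)<1$ contribute at most $1$ in total to the sum below. Ranking the other points by $U_T$ gives

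$$
\sum_{v\in G}\exp\{-\phi(U_T(v))\}\le1+\int_0^\infty\exp\Bigl\{-\Bigl(\frac{x}{6^ds}\Bigr)^{1/(2d)}\Bigr\}\,dx\le Ms,
$$

where $M=1+6^d(2d)!$. For a sequence of distinct points, put $\Phi(v_1,\dots,v_s)=\sum_i\phi(U_{\{v_1,\dots,v_{i-1}\}}(v_i))$. Summing over the last point first, we obtain

$$
\sum_{(v_1,\dots,v_s)}\exp(-\Phi)\le(Ms)^s. \tag{8}
$$

**A random order has small cost.** Order $S$ by independent uniform times in $[0,1]$. Fix $v\in S$. Let $\tau$ be its time, let $U=U_S(v)$, and let $\omega$ be the potential of its predecessors at $v$.

Given $\tau$, the variable $\omega$ is a sum of independent terms in $[0,1]$ with total mean $\tau U$. Since $1-\exp(-x)\ge x/2$ on $[0,1]$,

$$
\mathbb E[\exp(-\lambda\omega)\mid\tau]\le\exp(-\lambda\tau U/2)\qquad(0\le\lambda\le1).
$$

We also use $\min\{1,a/x\}\le(1+a)/(1+x)$. Taking $\lambda=1$ and integrating over $\tau$ gives

$$
\mathbb P\{\omega<1\}\le\min\Bigl\{1,\frac6U\Bigr\}\le\frac7{1+U}.
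$$

Next, $\omega^{-1}\mathbf1\{\omega\ge1\}\le2\int_0^1\exp(-\lambda\omega)\,d\lambda$. Therefore

$$
\mathbb E[\omega^{-1}\mathbf1\{\omega\ge1\}\mid\tau]\le\min\Bigl\{1,\frac4{\tau U}\Bigr\}\le\frac5{\tau(1+U)}.
$$

Jensen's inequality and integration over $\tau$ yield $\mathbb E[\omega^{-1/2}\mathbf1\{\omega\ge1\}]\le5/\sqrt{1+U}$.

Write $m=m(S)$. Summing over $v$, and using Cauchy–Schwarz and $s\le7\kappa m$,

$$
\mathbb E\Phi\le7d\,m\log N+5\sqrt{\kappa sm}\le m\,(7d\log N+14\kappa).
$$

**Conclusion.** By Jensen's inequality, the orderings of $S$ contribute at least $s!\exp(-\mathbb E\Phi)$ to (8). Since $s!\ge(s/3)^s$,

$$
\sum_{|S|=s}\exp\{-m(S)(7d\log N+14\kappa)\}\le(3M)^s .
$$

Finally, $s\le7\kappa m(S)$ gives $\exp\{-7\kappa m(S)\log(3M)\}\le(3M)^{-s}$ for each $S$. The lemma follows with $\gamma_d=\max\{7(d+1),\,14+7\log(3M)\}$. ∎

## References

- E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.
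- T. Blumensath and M. E. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Transactions on Information Theory*, 2009.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.
- H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 2020.
- K. Karhadkar, M. Murray, H. Tseran and G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. *TMLR*, 2024.
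- R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.
- M. Matena and C. Raffel. A combinatorial perspective on the optimization of shallow ReLU networks. *NeurIPS*, 2022.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 2008.
- P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana University Mathematics Journal*, 1990.
- J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 1997.
- R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 1942.
- I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- G. Swirszcz, W. M. Czarnecki and R. Pascanu. Local minima in training of neural networks. arXiv:1611.06310, 2016.
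- L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022.
- F. Yeganegi, A. Eamaz and M. Soltanalian. Training under challenge: Executable certificates and challenge-closed optimality for neural networks. arXiv:2608.12655, 2026.
- J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
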